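\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\operatorname{\mathbb{P}}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\setM}{\mathbb{M}}
\newcommand{\setS}{\mathbb{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Optimal Quantum State Tomography for\\ Matrix Product Density Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Matrix product operators (MPOs) are the standard model for mixed states of one-dimensional quantum systems. Qin, Jameson, Gong, Wakin and Zhu proved that an MPO state of $n$ qudits, with local dimension $d$ and bond dimension $r$, can be recovered to Frobenius error $\epsilon$ from $\widetilde O(n^3d^2r^2/\epsilon^2)$ copies. Later work lowered this to $O(nd^2r^2\log n/\epsilon^2)$. The Frobenius norm says little about highly mixed states, and converting these bounds to trace distance costs a factor of the matrix rank, which can be $d^n$.

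In this paper, we show that the number of copies needed to recover an arbitrary MPO state to trace distance $\epsilon$, or to infidelity $\epsilon^2$, is $\Theta(nd^2r^2\log n/\epsilon^2)$. The upper bound assumes nothing about rank or conditioning. The lower bound, logarithm included, holds for all measurements and estimators when $2\le r\le d^{n/4}$. Our procedure measures many copies jointly, and this cannot be avoided: at constant accuracy, measurements on $o(n)$ copies at a time require exponentially many copies. For the original setting of Haar random bases and Frobenius error, we also prove the conjecture that a single basis suffices, with $O(nd^2r^2\log n/\epsilon^2)$ copies.
\end{abstract}

\section{Introduction}

\IEEEPARstart{Q}{uantum} processors now prepare states whose density matrices are far too large to write down. Quantum state tomography (QST), the task of estimating a state from measurements of identical copies, needs $\Theta(d^{2n}/\epsilon^2)$ copies to reach trace distance $\epsilon$ for a general state of $n$ qudits \cite{haah,ow}. Tomography at scale must therefore exploit structure.

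For noisy systems in one dimension, the natural structure is that of a matrix product operator (MPO) \cite{noh}. An MPO of bond dimension $r$ has at most $nd^2r^2$ parameters. Throughout, we write
\[
\Lambda=nd^2r^2\log n .
\]
Qin, Jameson, Gong, Wakin and Zhu \cite[Theorem 5]{source} considered measuring an MPO state $M$ times in each of $Q$ Haar random bases. They showed that constrained least squares has Frobenius error at most $\epsilon$ with high probability when
\begin{equation}\label{eq:source}
Q\gtrsim\Lambda\qquad\text{and}\qquad QM\gtrsim\Lambda(\log Q+n\log d)^2/\epsilon^2 .
\end{equation}
They conjectured that the factor $(\log Q+n\log d)^2$ can be removed, that $Q=1$ is enough, and that the guarantee extends to the trace norm for states of any rank. The Frobenius rate $O(\Lambda/\epsilon^2)$ was later obtained with spherical designs \cite{designs}.

The choice of norm matters because noisy states typically have entropy proportional to $n$. The states $|0\rangle\langle0|\otimes I/2^{n-1}$ and $|1\rangle\langle1|\otimes I/2^{n-1}$ are perfectly distinguishable, yet their Frobenius distance is exponentially small. Accordingly, the trace norm bounds in \cite{source,designs} require low or approximately low matrix rank. In the other direction, \cite{designs} proves a lower bound of $\Omega(nd^2r^2/\epsilon)$ for unbiased estimators and leaves the gap open. This leads to the following question.

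\begin{center}
\fbox{\parbox{0.88\linewidth}{\centering\textbf{Question}: How many copies are needed to recover an MPO state of arbitrary rank in trace distance, and what kind of measurement does this take?}}
\end{center}

\subsection{Main results}

\emph{Our first contribution, presented in Sections \ref{sec:trace} and \ref{sec:lower}, determines this number up to a universal constant.}

\begin{theorem}[informal version of Theorems \ref{thm:upper} and \ref{thm:lower}]\label{thm:informal}
Every $n$-qudit MPO state of bond dimension $r$ can be recovered with probability $2/3$ to infidelity $\epsilon^2$, and hence to trace distance $\epsilon$, from $O(nd^2r^2\log n/\epsilon^2)$ copies. The estimate is itself a physical state of bond dimension at most $r$. For $2\le r\le d^{n/4}$, every procedure that reaches trace distance $\epsilon$ needs $\Omega(nd^2r^2\log n/\epsilon^2)$ copies.
\end{theorem}

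Thus the number of copies previously known to control the Frobenius norm also controls the trace norm, which can be larger by a factor $d^{n/2}$. Moreover, the factor $\log n$ is intrinsic, so the optimal number of copies is not proportional to the number of parameters. The main new ingredient of the upper bound is a local packing estimate for MPO states in the fidelity metric (Theorem \ref{thm:packing}).

The procedure in Theorem \ref{thm:informal} uses joint measurements, whereas \cite{source,designs} measure one copy at a time. Theorem \ref{thm:limited} shows that this change is forced. For $r\ge5$ and a small constant $\epsilon$, any procedure with polynomially many copies must measure $\Omega(n)$ of them jointly. In particular, the trace norm conjecture is false for Haar random bases.

\emph{Our second contribution, presented in Section \ref{sec:haar}, strengthens \eqref{eq:source} in its own measurement model.} Theorem \ref{thm:haar} replaces \eqref{eq:source} by
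\[
Qd^n\gtrsim\Lambda\qquad\text{and}\qquad QM\gtrsim\Lambda/\epsilon^2 ,
\]
using a minimum distance estimator in place of least squares. The number of copies matches \cite{designs}. What is new is that one orthonormal basis suffices as soon as $d^n\gtrsim\Lambda$.

All of these results concern the number of copies. We do not claim that the procedures are computationally efficient.

\subsection{Related work}

Pure matrix product states can be learned efficiently \cite{cramer}. For mixed states, further recovery guarantees under single-copy measurements appear in \cite{pcs,unified}. Fanizza et al.\ \cite{fanizza} obtain a trace norm guarantee from $\widetilde O(n^3)$ copies for MPO states that can be reconstructed from local marginals, with a dependence on the conditioning of that reconstruction.

With joint measurements, a polynomial bound for all MPO states already follows by running the hypothesis selection algorithm of B\u{a}descu and O'Donnell \cite{bo} on a Frobenius net of radius about $\epsilon d^{-n/2}$. The logarithm of the size of that net is quadratic in $n$, so this route cannot give Theorem \ref{thm:informal} even with an optimal selection rule. Chen, O'Donnell, Pelecanos and Wright \cite[Theorem A.2]{copw} select the best of $m$ observables from $O(\log m/\epsilon^2)$ copies. We need a min--max variant of their statement, Lemma \ref{lem:select}. It serves only as a tool and we claim no novelty for it, but we include a proof.

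Exponential lower bounds for single-copy measurements go back to \cite{cchl}. The Pauli instances there have bond dimension two, so the single-copy qubit case of Theorem \ref{thm:limited} is implicit in that work. Goldar et al.\ \cite{goldar} exhibit MPO states that are hard for nonadaptive single-copy measurements. Our instances are the displacement operator states of King, Wan and McClean \cite{kwm}, who showed that $\Omega(1/\epsilon)$ copies must be measured jointly. We observe that these states have constant bond dimension, and we add a degree truncation that makes the threshold nearly tight.

\subsection{Notation}

We assume $n,d\ge2$ and set $D=d^n$. Logarithms are natural unless a base is shown. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and trace norms. We write $\tau$ for the trace divided by the dimension, and $\|X\|_\tau=\tau(X^\dagger X)^{1/2}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. In a hypothesis, $a\gtrsim b$ requires a sufficiently large constant.

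\section{Basic Concepts}

\subsection{States and distances}

For density matrices $\rho$ and $\sigma$, the trace distance, fidelity and sine distance are
\[
T(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1,\qquad F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2,\qquad s(\rho,\sigma)=\sqrt{1-F(\rho,\sigma)} .
\]
The function $s$ is a metric \cite{gln}, and $s^2$ is the infidelity. We have $1-\sqrt F\le T\le s$, and $F$ is multiplicative under tensor products \cite{watrous}. Hence
\begin{equation}\label{eq:tensor}
1-e^{-k\,s(\rho,\sigma)^2/2}\le T(\rho^{\otimes k},\sigma^{\otimes k})\le\sqrt k\,s(\rho,\sigma).
\end{equation}

\subsection{Quantum measurements}

A POVM is a family of positive semidefinite matrices $\{E_x\}$ with sum $I$. On a state $\rho$, it returns $x$ with probability $\tr(E_x\rho)$. For every Hermitian $X$,
\begin{equation}\label{eq:povm}
\textstyle\sum_x|\tr(E_xX)|\le\|X\|_1 .
\end{equation}
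A \emph{procedure using $N$ copies} is a POVM on $\rho^{\otimes N}$ whose outcome is an estimate $\wh\rho$. A \emph{$k$-copy procedure} works in rounds. In each round it applies a POVM to at most $k$ fresh copies and keeps only the outcome. The POVM may depend on earlier outcomes.

For Haar random projective measurements, let $U_1,\dots,U_Q$ be independent Haar unitaries of size $D$, with columns $\phi_{i,x}$. Define
\[
\calA(X)=(\phi_{i,x}^\dagger X\phi_{i,x})_{i\le Q,\,x\le D} .
\]
Measuring $\rho^\star$ a total of $M$ times in each basis gives a vector $\wh p$ of empirical frequencies with mean $\calA(\rho^\star)$.

\subsection{Matrix product operators}

Let $\setM_r$ be the set of $D\times D$ matrices of the form
\[
X(i_1\cdots i_n,j_1\cdots j_n)=X_1^{i_1,j_1}X_2^{i_2,j_2}\cdots X_n^{i_n,j_n},\qquad X_\ell^{i,j}\in\C^{r_{\ell-1}\times r_\ell},
\]
where $r_0=r_n=1$ and $r_\ell=r$ otherwise. Smaller bond dimensions are included by padding with zeros. We write $X=[X_1,\dots,X_n]$ and call $X_\ell$ the $\ell$-th core. The matrix $X$ is linear in each core, and each core has at most $d^2r^2$ entries.

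A matrix lies in $\setM_r$ exactly when, across every cut of the chain, it is a sum of at most $r$ tensor products \cite{oseledets}. In particular, $\setM_r$ is closed and $\setM_r+\setM_{r'}\subset\setM_{r+r'}$. The \emph{MPO states} are the density matrices in $\setM_r$. They form a compact set $\setS_r$.

\section{Stable Embeddings and Packings of Matrix Product Operators}

\subsection{Stable embedding with any number of Haar random bases}

Let $\mathbb D$ be the set of traceless Hermitian matrices in $\setM_{2r}$ with unit Frobenius norm. Fix a $\frac1{64}$-net $\calN\subset\mathbb D$ in that norm with $\log|\calN|\lesssim\Lambda$. Appendix \ref{app:embed} constructs one. For $v\in\mathbb R^{QD}$, define the seminorm
\[
\|v\|_*=\frac1Q\max_{\Delta\in\calN}\big|\langle\operatorname{sign}\calA(\Delta),v\rangle\big| .
\]

\begin{theorem}\label{thm:embed}
If $QD\gtrsim\Lambda$, then with probability at least $1-e^{-cQD}$, every traceless Hermitian $X\in\setM_{2r}$ satisfies
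\[
\tfrac1{16}\|X\|_F\le\|\calA(X)\|_*\le\tfrac1Q\|\calA(X)\|_{\ell_1}\le4\|X\|_F .
\]
\end{theorem}

The proof is in Appendix \ref{app:embed}. It applies concentration of measure to whole unitaries, so all $D$ columns of each basis contribute. For a fixed pair of states, bounds of this type are due to \cite{sen,ae}.

Now let $X\in\setM_r$ be Hermitian. Its traceless part $X^\circ=X-\tr(X)I/D$ lies in $\setM_{2r}$, and
\[
\|\calA(X)\|_{\ell_2}^2=\|\calA(X^\circ)\|_{\ell_2}^2+Q\tr(X)^2/D .
\]
Theorem \ref{thm:embed} and the Cauchy--Schwarz inequality give $\|\calA(X)\|_{\ell_2}\ge\frac1{16}\sqrt{Q/D}\,\|X\|_F$. For $Q=1$, this is the embedding conjectured after \cite[Theorem 4]{source}.

\subsection{Local packing in the fidelity metric}

The canonical form of an MPO is adapted to the Frobenius norm. It bounds the trace norm of a perturbation only up to a factor $\sqrt D$. The next result avoids this loss.

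\begin{theorem}\label{thm:packing}
Let $0<\eta\le R$, and let $\sigma$ be any density matrix. Suppose $\rho_1,\dots,\rho_m\in\setS_r$ satisfy $s(\rho_i,\sigma)\le R$ for all $i$ and $s(\rho_i,\rho_j)\ge\eta$ for all $i\ne j$. Then
\[
\log m\lesssim nd^2r^2\log(nR/\eta).
\]
\end{theorem}

The proof, in Appendix \ref{app:packing}, is a rank argument in the spirit of \cite{alon}. For $N$ of order $\eta^{-2}\log m$, the states $\rho_i^{\otimes N}$ can be reliably distinguished, so they remain linearly independent after small perturbations. We show that $\rho_i^{\otimes N}$ is close in trace norm to a polynomial in $\rho_i$ of degree only $O(NR^2)$. Counting monomials in the cores then bounds $m$. Because the result depends only on the ratio $R/\eta$, no factor $\log(1/\epsilon)$ appears in Theorem \ref{thm:informal}.

\section{Stable Recovery with Empirical Measurements}

\subsection{Recovery from Haar random bases}\label{sec:haar}

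Following the minimum distance principle of Yatracos \cite{yatracos}, consider
\begin{equation}\label{eq:est}
\wh\rho\in\operatorname*{arg\,min}_{\rho\in\setS_r}\|\calA(\rho)-\wh p\|_* .
\end{equation}

\begin{theorem}\label{thm:haar}
Let $\rho^\star\in\setS_r$ and $\epsilon>0$. If $QD\gtrsim\Lambda$ and $QM\gtrsim\Lambda/\epsilon^2$, then with probability at least $1-e^{-cQD}-e^{-cQM\epsilon^2}$, every solution of \eqref{eq:est} satisfies $\|\wh\rho-\rho^\star\|_F\le\epsilon$.
\end{theorem}

\begin{proof}
On the event of Theorem \ref{thm:embed}, the optimality of $\wh\rho$ gives
\[
\tfrac1{16}\|\wh\rho-\rho^\star\|_F\le\|\calA(\wh\rho-\rho^\star)\|_*\le2\|\wh p-\calA(\rho^\star)\|_* .
\]
Given the bases, each $Q^{-1}\langle\operatorname{sign}\calA(\Delta),\wh p\rangle$ is an average of $QM$ independent variables in $[-1,1]$. By Hoeffding's inequality, $\|\wh p-\calA(\rho^\star)\|_*>\epsilon/32$ has probability at most $2|\calN|e^{-QM\epsilon^2/2048}\le e^{-cQM\epsilon^2}$.
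\end{proof}

\subsection{Challenge: Trace distance requires large joint measurements}

Theorem \ref{thm:haar} has no analogue in trace distance, even with adaptive measurements on many copies at a time.

\begin{theorem}\label{thm:limited}
Let $r\ge5$, $0<\epsilon\le1/10$ and
\[
k\le\frac{n\log d}{2400\,\epsilon^2\log(1/\epsilon)} .
\]
Suppose a $k$-copy procedure achieves $T(\wh\rho,\rho^\star)\le\epsilon$ with probability at least $2/3$ for every $\rho^\star\in\setS_r$. Then it uses at least $\frac13d^{\,n/(16\log(1/\epsilon))}$ rounds.
\end{theorem}

The proof is in Appendix \ref{app:limited}. For constant $d$ and $r$, the threshold for $k$ is within logarithmic factors of the \emph{total} number of copies in the next theorem.

\subsection{Recovery in trace distance and fidelity}\label{sec:trace}

We now state the main result. It also covers states that are only close to an MPO state.

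\begin{theorem}\label{thm:upper}
Let $r\ge1$, $0<\epsilon<1$ and $0<\delta\le1/3$. There is a procedure using
\[
N\lesssim\frac{nd^2r^2\log n}{\epsilon^2}\,\log\frac1\delta
\]
copies of an arbitrary $n$-qudit state $\rho^\star$ that outputs $\wh\rho\in\setS_r$ such that, with probability at least $1-\delta$,
\[
s(\wh\rho,\rho^\star)\le\epsilon+C\min_{\sigma\in\setS_r}s(\sigma,\rho^\star).
\]
In particular, if $\rho^\star\in\setS_r$, then $F(\wh\rho,\rho^\star)\ge1-\epsilon^2$ and $\|\wh\rho-\rho^\star\|_F\le\|\wh\rho-\rho^\star\|_1\le2\epsilon$ on this event.
\end{theorem}

The proof, in Appendix \ref{app:upper}, uses the localization idea of Le Cam and Birg\'e \cite{birge}. Suppose $\rho^\star$ is known to within sine distance $R$. By Theorem \ref{thm:packing}, halving this radius amounts to choosing among $e^{O(\Lambda)}$ candidates. On blocks of $O(R^{-2})$ copies, the choice needs only constant accuracy, so $O(\Lambda)$ blocks suffice.

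\subsection{A matching lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are universal constants $c,\epsilon_0>0$ such that the following holds for $n\ge3$, $2\le r\le d^{n/4}$ and $0<\epsilon\le\epsilon_0$. If a procedure using $N$ copies achieves $T(\wh\rho,\rho^\star)\le\epsilon$ with probability at least $2/3$ for every $\rho^\star\in\setS_r$, then
\[
N\ge c\,\frac{nd^2r^2\log n}{\epsilon^2}.
\]
\end{theorem}

Since $T\le s$, the same bound holds for infidelity $\epsilon^2$. The proof, in Appendix \ref{app:lower}, perturbs a product state by a sequential circuit of the kind used in \cite{schon}. The circuit has order $n$ gates, each with order $d^2r^2$ parameters. Two such circuits are far apart unless many of their gates match to precision $n^{-1/2}$, so each parameter carries order $\log n$ bits. Each copy reveals only $O(\epsilon^2)$ bits.

\section{Discussion and Conclusion}

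We have determined the number of copies needed for tomography of MPO states in trace distance and fidelity, and shown that large joint measurements are necessary to achieve it. For Frobenius error, one Haar random basis is enough. We close with an extension and some remaining problems.

\paragraph*{Other tensor networks}
The proof of Theorem \ref{thm:packing} uses only that the state is linear in each of $n$ tensors with at most $p$ entries. Hence $O(np\log n/\epsilon^2)$ copies suffice for the states of any fixed tensor network with these parameters. For example, $p=d^2r^2$ for periodic MPOs and $p=d^2r^4$ on a square lattice.

\paragraph*{Confidence and range of parameters}
Our bounds match at constant confidence. We have not optimized the dependence on $\delta$ in Theorem \ref{thm:upper}. Theorem \ref{thm:lower} does not cover $r=1$ or $r>d^{n/4}$.

\paragraph*{Efficient algorithms}
Both of our estimators search exponentially large sets. It would be useful to identify broad classes of MPO states for which the optimal rate can be reached in polynomial time. By Theorem \ref{thm:limited}, some restriction on the state is necessary if the measurements act on few copies.

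\appendices

\section{Proof of Theorem \ref{thm:embed}}\label{app:embed}

\emph{Covering.} We use the covering argument of \cite{source}. Let $L(X_\ell)$ be the matrix obtained by stacking the $d^2$ blocks $X_\ell^{i,j}$ vertically. Summing over the sites from left to right gives
\[
\|[X_1,\dots,X_n]\|_F\le\prod_{\ell}\|L(X_\ell)\| .
\]
Conversely, by the left-canonical form \cite{oseledets}, every $X\in\setM_b$ with $\|X\|_F\le1$ has cores with $\|L(X_\ell)\|\le1$ for all $\ell$.

For $0<\eta\le1$, take an $(\eta/n)$-net of the spectral unit ball for each core. The products form a set of at most $(3n/\eta)^{2nd^2b^2}$ matrices of Frobenius norm at most one. Replacing one core at a time, we can write each $X$ as above as
\begin{equation}\label{eq:telescope}
X=\widetilde X+\sum_{\ell=1}^nY_\ell,\qquad Y_\ell\in\setM_b,\quad\|Y_\ell\|_F\le\eta/n,
\end{equation}
with $\widetilde X$ in this set. To obtain $\calN$, take $b=2r$ and $\eta=1/128$, and pick one point of $\mathbb D$ from each resulting $\eta$-ball that meets $\mathbb D$.

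\emph{A fixed matrix.} Define the seminorm $g(X)=Q^{-1}\|\calA(X^\circ)\|_{\ell_1}$. Let $Y$ be traceless, let $\phi$ be a uniform unit vector, and put $\xi=\phi^\dagger Y\phi$. Then $\E|\xi|^2=\|Y\|_F^2/(D(D+1))$, so $\E g(X)\le\|X\|_F$ for all $X$. If $Y$ is also Hermitian, then
\[
\E\xi^4=\frac{3\tr(Y^2)^2+6\tr(Y^4)}{D(D+1)(D+2)(D+3)}\le9(\E\xi^2)^2 .
\]
H\"older's inequality gives $\E|\xi|\ge(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}\ge\frac13(\E\xi^2)^{1/2}$. Since $D\ge4$, we get $\E g(\Delta)\ge1/4$ for $\Delta\in\mathbb D$.

The sum $\sum_x|\phi_{i,x}^\dagger Y\phi_{i,x}|$ is the maximum of $\operatorname{Re}\tr(SU_i^\dagger YU_i)$ over diagonal unitaries $S$. It is therefore $2\|Y\|_F$-Lipschitz in $U_i$ for the Frobenius norm. So for $\|X\|_F\le1$, the function $g(X)$ is $(2/\sqrt Q)$-Lipschitz on $U(D)^Q$ with the $\ell_2$ sum of Frobenius metrics. An $a$-Lipschitz function on this space exceeds its mean by $t$ with probability at most $e^{-Dt^2/(12a^2)}$ \cite[Corollary 17]{meckes}. Hence
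\[
\Prob\big(|g(X)-\E g(X)|\ge1/8\big)\le2e^{-cQD}.
\]

\emph{Uniform bounds.} Take a union bound over $\calN$ and over the set in \eqref{eq:telescope} with $b=4r$ and $\eta=1/2$. Both have size $e^{O(\Lambda)}$. With probability at least $1-e^{-cQD}$, we have $g\ge1/8$ on the first set and $g\le2$ on the second.

Let $G$ be the supremum of $g$ over the Frobenius unit ball of $\setM_{4r}$. By \eqref{eq:telescope}, $G\le2+G/2$. Thus $G\le4$, which proves the last inequality of the theorem. The middle inequality holds by definition. For the first, let $X\in\mathbb D$ and choose $\Delta\in\calN$ with $\|X-\Delta\|_F\le1/64$. Since $X-\Delta\in\setM_{4r}$ is traceless,
\[
\tfrac1Q\langle\operatorname{sign}\calA(\Delta),\calA(X)\rangle\ge g(\Delta)-g(X-\Delta)\ge\tfrac18-\tfrac4{64}=\tfrac1{16}.
\]
The general case follows by homogeneity. \qed

\section{Proof of Theorem \ref{thm:packing}}\label{app:packing}

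We first approximate tensor powers by polynomials of low degree.

\begin{lemma}\label{lem:trunc}
Let $\rho,\sigma$ be density matrices with $s(\rho,\sigma)\le R$, and write
\[
(\sigma+z(\rho-\sigma))^{\otimes N}=\sum_{j\ge0}z^jP_j(\rho).
\]
Then $\big\|\rho^{\otimes N}-\sum_{j\le K}P_j(\rho)\big\|_1\le2^{-K}e^{12NR^2}$ for every integer $K\ge0$.
\end{lemma}

\begin{proof}
Let $s=s(\rho,\sigma)$. By Uhlmann's theorem, $\sigma$ and $\rho$ have purifications $\varphi$ and $\psi$ with $|\varphi^\dagger\psi|^2=1-s^2$. For $z\in\C$, regard $B=(1-z)\varphi\varphi^\dagger+z\psi\psi^\dagger$ as an operator on a two-dimensional space containing both vectors. Direct computation gives
\[
\|B\|_F^2=1-2s^2\operatorname{Re}\big((1-z)\bar z\big),\qquad\det B=z(1-z)s^2 .
\]
For a $2\times2$ matrix, $\|B\|_1^2=\|B\|_F^2+2|\det B|$. Hence, for $|z|=2$,
\[
\|B\|_1^2\le1+4s^2|z||1-z|\le1+24R^2 .
\]
The partial trace maps $B$ to $\sigma+z(\rho-\sigma)$, and it does not increase the trace norm of any matrix. So the $N$-th tensor power has trace norm at most $e^{12NR^2}$ on the circle $|z|=2$. Cauchy's integral formula gives $\|P_j(\rho)\|_1\le2^{-j}e^{12NR^2}$. Set $z=1$ and sum over $j>K$.
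\end{proof}

We may assume $m\ge2$, so that $\eta\le1$. Let $k=\lceil2/\eta^2\rceil$. By \eqref{eq:tensor}, the states $\rho_i^{\otimes k}$ have pairwise trace distance greater than $0.6$. Apply Lemma \ref{lem:select} to them with $L=O(\log m)$, chosen so that its last term is at most $0.15$. By Markov's inequality, we obtain a POVM $\{E_j\}_{j\le m}$ on $N=kL\lesssim\eta^{-2}\log m$ copies such that
\[
\tr(E_i\rho_i^{\otimes N})\ge3/4\quad\text{for all }i .
\]
A POVM with this property is also provided by \cite{hw}.

Let $K=\lceil18NR^2\rceil+2$, so that $K\lesssim(R/\eta)^2\log m$. Define the Hermitian matrices $\Psi_i=\sum_{j\le K}P_j(\rho_i)$. Lemma \ref{lem:trunc} gives $\|\Psi_i-\rho_i^{\otimes N}\|_1\le1/4$. By \eqref{eq:povm}, the matrix $G_{ij}=\tr(E_j\Psi_i)$ satisfies
\[
|G_{ii}|-\sum_{j\ne i}|G_{ij}|\ge\tfrac34-\tfrac14-\tfrac14>0 .
\]
It is strictly diagonally dominant and therefore invertible. Hence $\Psi_1,\dots,\Psi_m$ are linearly independent over $\C$.

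Put $p=d^2r^2$. The map $\rho\mapsto\sum_{j\le K}P_j(\rho)$ is a fixed polynomial of degree at most $K$. After we substitute $\rho=[X_1,\dots,X_n]$, it has degree at most $K$ in the entries of each core. It therefore has at most $\binom{K+p}{p}^n$ monomials. Every $\Psi_i$ lies in the span of their matrix coefficients, so
\[
m\le\binom{K+p}{p}^n\le\big(e(1+K/p)\big)^{np}.
\]
Let $x=(\log m)/(np)$. Then $K/p\le bx$ with $b=Cn(R/\eta)^2\ge1$. Since $1+bx\le2be^{x/2}$,
\[
x\le1+\log(1+bx)\le1+\log(2b)+x/2 .
\]
Thus $x\le2+2\log(2b)\lesssim\log(nR/\eta)$. \qed

\section{Proof of Theorem \ref{thm:limited}}\label{app:limited}

\emph{The instances.} Label the computational basis by $x\in\mathbb Z_D$, with the base-$d$ digits of $x$ ordered along the chain. Let $\zeta=e^{2\pi i/D}$ and $\gamma=10\epsilon$. For $v=(a,b)\in\mathbb Z_D^2$, define
\[
W_v|x\rangle=\zeta^{bx}|x+a\rangle,\qquad O_v=\tfrac12(W_v+W_v^\dagger),\qquad\rho_v=(I+\gamma O_v)/D .
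\]
The phase factorizes over the digits, and adding $a$ sends a single carry bit across each cut. Hence $W_v\in\setM_2$.

Let $v$ be uniform on $\{v:2v\ne0\}$, a set of size at least $D^2/2$. For such $v$ we have $\tau(O_v)=0$, $\tau(O_v^2)=1/2$ and $\|O_v\|\le1$. So $\rho_v\in\setS_5$, and
\[
T(\rho_v,I/D)=\tfrac\gamma2\tau(|O_v|)\ge\gamma/4>2\epsilon .
\]
The transcripts of the procedure under $\rho_v$ and under $I/D$ therefore have total variation distance at least $1/3$.

\emph{An uncertainty bound.} Let $u\in\{0,\pm1\}^k$ have $j\ge1$ nonzero entries, and let $W_v^u=\bigotimes_tW_v^{u_t}$. Up to a phase independent of $x$, this operator maps $|x\rangle$ to $\zeta^{b\,u\cdot x}|x+au\rangle$ for $x\in\mathbb Z_D^k$. For a unit vector $\psi$, put $\mu(y)=\sum_{u\cdot x=y}|\psi(x)|^2$. Parseval's identity in $b$ and the Cauchy--Schwarz inequality give
\[
\sum_{a,b}|\psi^\dagger W_v^u\psi|^2=D\sum_{a,y}\Big|\sum_{u\cdot x=y}\overline{\psi(x+au)}\psi(x)\Big|^2\le D\sum_{a,y}\mu(y)\mu(y+aj)\le Dj .
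\]
The last step holds because $a\mapsto aj$ is at most $j$-to-one on $\mathbb Z_D$.

For a nonempty $S\subset\{1,\dots,k\}$, let $O_v^S$ act as $O_v$ on the copies in $S$ and as the identity elsewhere. It is an average of operators $W_v^u$ with $j=|S|$. By convexity, every $k$-copy state $\omega$ satisfies
\begin{equation}\label{eq:unc}
\E_v|\tr(\omega O_v^S)|\le\sqrt{2|S|/D}.
\end{equation}

\emph{One round.} Let $h=\log D/(4\log(1/\epsilon))$. The hypothesis on $k$ reads $k\gamma^2\le h/6$. Fix a POVM $\{E_x\}$ on $k$ copies, with outcome distributions $p_v$ under $\rho_v$ and $p_0$ under $I/D$. Then
\[
p_v(x)-p_0(x)=\sum_{S\ne\emptyset}\gamma^{|S|}\tau(E_xO_v^S).
\]
Apply \eqref{eq:unc} with $\omega=E_x/\tr(E_x)$, and use $\sum_x\tau(E_x)=1$. The terms with $|S|\le h$ contribute to $\E_v\|p_v-p_0\|_{\ell_1}$ at most
\[
\sqrt{\frac{2h}D}\sum_{j\le h}\binom kj\gamma^j\le\sqrt{\frac{2h}D}\,\gamma^{-h}e^{k\gamma^2}\le\sqrt{2h}\,D^{-1/4}\le e^{-h/2}.
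\]
Here we used $(e/\gamma)^h\le\epsilon^{-h}=D^{1/4}$, then $D^{-1/4}\le e^{-h}$ and $2h\le e^h$.

Let $Y=\sum_{|S|>h}\gamma^{|S|}O_v^S$. By \eqref{eq:povm}, the remaining terms contribute at most $\tau(|Y|)\le\|Y\|_\tau$. The operators $O_v^S$ are orthogonal for distinct $S$, so
\[
\|Y\|_\tau^2\le\sum_{j>h}\binom kj\gamma^{2j}\le e^{-h}(1+e\gamma^2)^k\le e^{-h/2}.
\]
Thus the total variation distance between $p_v$ and $p_0$ has mean at most $e^{-h/4}$.

\emph{Many rounds.} Replace $\rho_v$ by $I/D$ one round at a time, starting with the first. The distance between the transcripts is then at most the sum of the one-round distances, each averaged over histories generated by $I/D$. These histories do not depend on $v$. Averaging over $v$, a procedure with $J$ rounds must satisfy $1/3\le Je^{-h/4}$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $s_0=\min_{\sigma\in\setS_r}s(\sigma,\rho^\star)$, $R_j=2^{-j}$ and $J=\lceil\log_2(1/\epsilon)\rceil$. Start from any $\sigma_0\in\setS_r$. For $j=0,\dots,J-1$, perform the following stage with $R=R_j$.
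\begin{enumerate}
\item Choose a maximal $(R/1000)$-separated subset $\mathcal C$ of $\{\rho\in\setS_r:s(\rho,\sigma_j)\le2R\}$. Theorem \ref{thm:packing} gives $\log|\mathcal C|\lesssim\Lambda$.
\item Let $k=\lceil72/R^2\rceil\le81/R^2$. Run the measurement of Lemma \ref{lem:select} for the candidates $\{\rho^{\otimes k}:\rho\in\mathcal C\}$ on $L$ blocks of $k$ copies. Choose $L=O(\Lambda)$ so that the last term in the lemma is at most $0.09$.
\item Repeat step 2 independently $\lceil8\log(2^{J-j}/\delta)\rceil$ times. Let $\sigma_{j+1}$ be an output within sine distance $R/3$ of more than half of the outputs. If there is none, take any output.
\end{enumerate}
Return $\wh\rho=\sigma_J$. The number of copies is at most
\[
C\Lambda\sum_{j<J}4^j\big(J-j+\log(1/\delta)\big)\lesssim\Lambda\epsilon^{-2}\log(1/\delta).
\]

Consider a stage with $s(\sigma_j,\rho^\star)\le R$ and $s_0\le R/1000$. A best approximation to $\rho^\star$ lies in the ball of step 1, so some $\rho\in\mathcal C$ has $s(\rho,\rho^\star)\le R/500$. By \eqref{eq:tensor}, its $k$-th tensor power is within trace distance $0.018$ of $(\rho^\star)^{\otimes k}$. Lemma \ref{lem:select} shows that the selected block has expected trace distance less than $0.15$ from $(\rho^\star)^{\otimes k}$.

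By \eqref{eq:tensor} again, a candidate farther than $R/6$ from $\rho^\star$ has block distance at least $1-e^{-1}>0.6$. So each output is within $R/6$ of $\rho^\star$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the outputs have this property, except with probability $\delta2^{j-J}$. In that case each such output qualifies in step 3, and every qualifying output is within $R/3$ of one of them. Hence $s(\sigma_{j+1},\rho^\star)\le R/2=R_{j+1}$.

Initially $s(\sigma_0,\rho^\star)\le1=R_0$, and the failure probabilities sum to at most $\delta$. Assume that no failure occurs. If $s_0\le R_j/1000$ for all $j<J$, induction gives $s(\wh\rho,\rho^\star)\le R_J\le\epsilon$. Otherwise, let $j$ be the first index with $R_j<1000s_0$. Then $s(\sigma_j,\rho^\star)\le R_j$, and the remaining stages move the estimate by at most $\sum_{i\ge j}2R_i\le4R_j$. Thus $s(\wh\rho,\rho^\star)\le5000s_0$. \qed

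\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $n_0$ be a large universal constant, and suppose first that $3\le n<n_0$. Take one middle site together with $\lfloor\sqrt r\rfloor$ computational basis strings on each side of it. This is possible because $2\lceil n/8\rceil+1\le n$. These span a space of dimension $D_0=d\lfloor\sqrt r\rfloor^2$, and every state on it lies in $\setS_r$. For small enough $\epsilon_0$, tomography of all states in dimension $D_0$ needs $\Omega(D_0^2/\epsilon^2)$ copies \cite{haah}. This proves the claim for such $n$.

From now on, assume $n\ge n_0$ and $\epsilon\le1/40$. Set
\[
d_0=\lfloor d/2\rfloor,\qquad\chi=\max\{1,\lfloor(r-1)/2\rfloor\},\qquad q=d_0\chi\ge dr/12 .
\]
Reserve $\lceil\log_d(\chi+1)\rceil\le\lceil n/4\rceil$ sites at each end of the chain. This leaves $w\ge n/2-2$ bulk sites. In each bulk site we use a subspace $\C^2\otimes\C^{d_0}$.

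\subsection{A packing of sequential circuits}

Introduce a memory space $\C^\chi$. For a unitary $G$ on $\C^{d_0}\otimes\C^\chi$ with principal square root $W$, define
\[
U(G)=\begin{bmatrix}0&W^\dagger\\W&0\end{bmatrix}.
\]
Given $G_1,\dots,G_w$, let $U_j=U(G_j)$ act on bulk site $j$ and the memory. The product $V=U_w\cdots U_1$ is a unitary of size $D'=\chi(2d_0)^w$.

\begin{lemma}\label{lem:circuits}
For $w$ larger than a universal constant, there is a family $\mathcal V$ of such unitaries with $|\mathcal V|\ge w^{wq^2/144}$ and $|\tau(VV'^\dagger)|<3/4$ for all distinct $V,V'\in\mathcal V$.
\end{lemma}

\begin{proof}
Fix $V'$, built from $G_1',\dots,G_w'$, and draw $G_1,\dots,G_w$ independently from the Haar measure. We will show that
\begin{equation}\label{eq:small}
\Prob\big(|\tau(VV'^\dagger)|\ge3/4\big)\le w^{-wq^2/144}.
\end{equation}
This suffices, because the events \eqref{eq:small} for the members $V'$ of a maximal family cover the whole probability space.

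\emph{Reduction to one gate.} Let $X_0=I_\chi$, and let $X_j$ be the normalized partial trace of $U_j(I\otimes X_{j-1})U_j'^\dagger$ over site $j$. Then $X_j$ depends only on $G_1,\dots,G_j$. Also $\|X_j\|\le1$ and $\tau(VV'^\dagger)=\tau(X_w)$. The matrix $I\otimes X_j$ is the orthogonal projection of $U_j(I\otimes X_{j-1})U_j'^\dagger$ onto the matrices of the form $I\otimes Y$. Therefore
\[
\delta_j^2:=\|U_j(I\otimes X_{j-1})U_j'^\dagger-I\otimes X_j\|_\tau^2=\|X_{j-1}\|_\tau^2-\|X_j\|_\tau^2 .
\]
So $\|X_j\|_\tau$ is nonincreasing and $\sum_j\delta_j^2\le1$. Call $j$ \emph{matched} if $\|X_{j-1}\|_\tau\ge3/4$ and $\delta_j^2\le2/w$. On the event in \eqref{eq:small}, at least $w/2$ indices are matched.

Condition on $G_1,\dots,G_{j-1}$, assume $\|X_{j-1}\|_\tau\ge3/4$, and let $A=I_{d_0}\otimes X_{j-1}$. Then
\[
U_j(I\otimes X_{j-1})U_j'^\dagger=\operatorname{diag}\big(W_j^\dagger AW_j',\ W_jAW_j'^\dagger\big).
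\]
The two diagonal blocks of $I\otimes X_j$ are equal, so the two blocks above differ by at most $2\delta_j$ in $\|\cdot\|_\tau$. Multiply their difference by $W_j$ on the left and $W_j'$ on the right. We find that a matched index satisfies
\begin{equation}\label{eq:match}
\|G_jA-AG_j'\|_\tau\le t:=\sqrt{8/w}.
\end{equation}

\emph{A small ball estimate.} The pseudometric $\|(G-\widetilde G)A\|_\tau$ on $U(q)$ is left invariant. So all its balls $\mathcal B(G)$ of radius $2t$ have the same Haar measure $\mu$. The solutions $G_j$ of \eqref{eq:match} lie in one such ball. For any probability measure $\nu$ on $U(q)$, Fubini's theorem gives
\[
\mu=\E_{G\sim\mathrm{Haar}}\nu(\mathcal B(G))\le\sup_G\nu(\mathcal B(G)).
\]

We now choose $\nu$. Since $\|A\|\le1$ and $\|A\|_\tau\ge3/4$, the number $f$ of singular values of $A$ that are at least $1/2$ satisfies $f\ge q/3$. Let $H$ be a random Hermitian matrix supported on the corresponding left singular space, with density proportional to $e^{-f\|H\|_F^2/2}$. Since $\E\|H\|=O(1)$ \cite[Section 4.4]{vershynin}, there is a universal $\kappa$ with $\Prob(\|H\|\le\kappa)\ge1/2$. Let $\nu$ be the law of the unitary $\Phi(H)=(I+iH)(I-iH)^{-1}$, conditioned on this event.

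The identity
\[
\Phi(H)-\Phi(\widetilde H)=2i(I-iH)^{-1}(H-\widetilde H)(I-i\widetilde H)^{-1}
\]
and the choice of the support give
\[
\|H-\widetilde H\|_F\le(1+\kappa^2)\|(\Phi(H)-\Phi(\widetilde H))A\|_F .
\]
Hence the matrices $H$ with $\|H\|\le\kappa$ and $\Phi(H)\in\mathcal B(G)$ lie in a Frobenius ball of radius $a=4(1+\kappa^2)t\sqrt q\lesssim\sqrt{f/w}$. In real dimension $f^2$, this ball has volume at most $(2\pi ea^2/f^2)^{f^2/2}$. The conditional density of $H$ is at most $2(f/2\pi)^{f^2/2}$. For large $w$, it follows that
\[
\mu\le(C/w)^{f^2/2}\le w^{-f^2/4}\le w^{-q^2/36}.
\]

So each index is matched with conditional probability at most $w^{-q^2/36}$, given the earlier gates. A union bound over sets of indices shows that at least $w/2$ are matched with probability at most $2^ww^{-wq^2/72}$. For large $w$, this proves \eqref{eq:small}.
\end{proof}

\subsection{From circuits to MPO states}

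Let $\gamma=40\epsilon\le1$, and first suppose $r\ge3$. In each end register, choose computational basis strings $|0\rangle,\dots,|\chi\rangle$. Define
\[
\beta=\frac12|0\rangle\langle0|+\frac1{2\chi}\sum_{a=1}^\chi|a\rangle\langle a|,\qquad\rho_0=\beta\otimes\Big(\frac{I}{2d_0}\Big)^{\otimes w}\otimes\beta .
\]
Let $V_{ba}$ be the $(b,a)$ block of $V$ with respect to the memory, and set
\[
O_V=\sum_{a,b=1}^\chi|0\rangle\langle a|\otimes V_{ba}\otimes|b\rangle\langle0|,\qquad\rho_V=\rho_0+\frac{\gamma}{4D'}(O_V+O_V^\dagger).
\]
The operator $O_V$ is a copy of $V$ that maps one $D'$-dimensional subspace onto an orthogonal one. On both subspaces, $\rho_0$ equals $I/(4D')$. Thus $\rho_V$ is a state. It commutes with $\rho_0$, and its eigenvalues are those of $\rho_0$ multiplied by factors in $[1-\gamma,1+\gamma]$.

We check the bond dimension. Consider a cut that does not split an end register. Only the memory index of $O_V$ crosses it, and $\rho_0$ is a product across it. So $\rho_V$ is a sum of at most $2\chi+1\le r$ tensor products across that cut.

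For cuts inside the left register, regroup $\rho_V$ according to its factor on that register. The factors are $|0\rangle\langle a|$, $|a\rangle\langle0|$ and $\beta$. The first two kinds are products over the sites, but $\beta$ is not, so we specify the strings. Let $|a\rangle$ be the base-$d$ expansion of $a$, with the most significant digit at the end of the chain. At a cut inside the register, the outer part of $|a\rangle$ is $|\lfloor a/d^y\rfloor\rangle$ for some $y\ge1$. It takes at most $z=\lfloor\chi/2\rfloor$ nonzero values. Hence the outer factors of $\rho_V$ lie in the span of $|0\rangle\langle0|$ and the matrices $|0\rangle\langle a'|$, $|a'\rangle\langle0|$, $|a'\rangle\langle a'|$ for $1\le a'\le z$. This span has dimension $3z+1\le2\chi+1$. The right register is symmetric, so $\rho_V\in\setS_r$.

For distinct $V,V'\in\mathcal V$, we use $\|V-V'\|\le2$ to obtain
\[
T(\rho_V,\rho_{V'})=\frac{\gamma\|V-V'\|_1}{4D'}\ge\frac\gamma8\|V-V'\|_\tau^2=\frac\gamma4\big(1-\operatorname{Re}\tau(VV'^\dagger)\big)>\frac\gamma{16}>2\epsilon .
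\]

If $r=2$, then $\chi=1$ and $V$ is a tensor product of traceless Hermitian unitaries. In this case take $\rho_0=I/D'$ and $\rho_V=(I+\gamma V)/D'$ on the bulk, with the ends in a fixed product state. Then $\rho_V\in\setS_2$, and the statements about eigenvalues and separation still hold.

In both cases, the relative entropy of $\rho_V$ with respect to $\rho_0$ is at most the classical chi-squared divergence of their eigenvalues, which is at most $\gamma^2$. Let $V$ be uniform on $\mathcal V$. By Holevo's bound \cite{watrous}, the mutual information between $V$ and any measurement of $N$ copies is at most $N\gamma^2$. By the separation, the procedure identifies $V$ with probability at least $2/3$. Fano's inequality gives
\[
1600N\epsilon^2\ge\tfrac23\log|\mathcal V|-\log2\ge c\,nd^2r^2\log n .
\]
This completes the proof of Theorem \ref{thm:lower}. \qed

\section{Auxiliary Materials}

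The following lemma combines the tests of \cite{yatracos}, the exponential mechanism of \cite{mt} and the resolvent normalization of \cite{bt}. Its stability step follows the principle, developed in \cite{ar}, that a measurement insensitive to each copy disturbs each copy little.

\begin{lemma}\label{lem:select}
Let $\sigma_1,\dots,\sigma_m$ be states on a finite-dimensional space, and let $L\ge1$. There is a POVM on $L$ copies whose outcome $\hat\imath\in\{1,\dots,m\}$ satisfies, for every input $\omega^{\otimes L}$,
\[
\E T(\sigma_{\hat\imath},\omega)\le3\min_iT(\sigma_i,\omega)+C\sqrt{(\log m)/L}.
\]
\end{lemma}

\begin{proof}
We may assume $m\ge2$ and $\lambda:=\sqrt{(\log m)/L}\le1$. Let $\Pi_{ij}$ project onto the positive eigenspace of $\sigma_j-\sigma_i$. Put $A_{ij}=\Pi_{ij}-\tr(\Pi_{ij}\sigma_i)I$, so that $\|A_{ij}\|\le1$. Let $a_i=\max_j\tr(A_{ij}\omega)$, attained at $j(i)$.

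Let the index $*$ minimize $T(\sigma_i,\omega)$, with minimum $\theta$. Then $a_*\le\theta$, and
\[
a_i\ge\tr(A_{i*}\omega)\ge T(\sigma_i,\sigma_*)-\theta\ge T(\sigma_i,\omega)-2\theta .
\]
So it suffices to achieve $\E a_{\hat\imath}\le a_*+O(\lambda)$.

\emph{The measurement.} Let $A_{ij}^{(t)}$ denote $A_{ij}$ acting on copy $t$, and define
\[
H_{ij}=\sum_{t=1}^LA_{ij}^{(t)},\qquad Z_i=\sum_je^{\lambda H_{ij}} .
\]
Let $\Gamma$ be the block column with blocks $Z_i^{-1/4}$. Put $S=\Gamma^\dagger\Gamma=\sum_iZ_i^{-1/2}$ and $K(u)=\Gamma(S+u)^{-1}$ for $u>0$. Since $\int_0^\infty K(u)^\dagger K(u)\,du=I$, the map $V:\psi\mapsto(K(u)\psi)_{u>0}$ is an isometry. Apply $V$ and output the block index. This POVM does not depend on $\omega$. Below, $\langle Y\rangle$ denotes $\tr(\omega^{\otimes L}Y)$.

\emph{The empirical score.} We use the operator convexity of $x\log x$ and the operator monotonicity of $\log$ \cite{bhatia}. Let $G=\bigoplus_i\log Z_i$. Convexity, applied to the matrices $Z_i^{-1/2}$, gives $\Gamma^\dagger G\Gamma\preceq-2S\log(S/m)$. Since $S\succeq Z_*^{-1/2}$,
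\[
V^\dagger GV\preceq-2\log(S/m)\preceq\log Z_*+2(\log m)I .
\]
By Jensen's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$,
\[
\langle\log Z_*\rangle\le\log\sum_j\tr(\omega e^{\lambda A_{*j}})^L\le\log m+L(\lambda a_*+\lambda^2).
\]
Also $\log Z_i\succeq\lambda H_{i,j(i)}$. With $A^{(t)}=\bigoplus_iA_{i,j(i)}^{(t)}$, these three bounds give
\begin{equation}\label{eq:score}
\frac1L\sum_{t=1}^L\langle V^\dagger A^{(t)}V\rangle\le a_*+4\lambda .
\end{equation}

\emph{Removing one copy.} Fix $t$. A subscript $0$ marks the same construction with the $t$-th term omitted from every $H_{ij}$. The omitted term commutes with the others, so $e^{-\lambda}Z_{i,0}\preceq Z_i\preceq e^\lambda Z_{i,0}$. The same inequalities hold for $Y=Z_i^{-1}$ and $Y_0=Z_{i,0}^{-1}$. Hence $Y-Y_0=Y^{1/2}EY_0^{1/2}$ with $\|E\|\le e^{\lambda/2}(e^\lambda-1)\lesssim\lambda$.

The formula $y^{1/4}=\frac1{\pi\sqrt2}\int_0^\infty u^{1/4}\big(u^{-1}-(y+u)^{-1}\big)\,du$ yields
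\[
Y^{1/4}Y_0^{-1/4}-I=\frac1{\pi\sqrt2}\int_0^\infty\Big[Y^{1/2}(Y+u)^{-1}\Big]E\Big[u^{1/4}Y_0^{1/4}(Y_0+u)^{-1}\Big]\,du .
\]
The squares of the two bracketed operators integrate to $I$ and $\frac\pi2I$. By the Cauchy--Schwarz inequality, the left side has norm $O(\lambda)$. The same holds with $Y$ and $Y_0$ exchanged. Thus $\Gamma=B\Gamma_0$ for a block diagonal $B$ with $\|B-I\|+\|B^{-1}-I\|\lesssim\lambda$.

We have $S-S_0=\Gamma^\dagger\big(B-(B^{-1})^\dagger\big)\Gamma_0$, so the resolvent identity gives
\[
K(u)-K_0(u)=\Big[B-I-\Gamma(S+u)^{-1}\Gamma^\dagger\big(B-(B^{-1})^\dagger\big)\Big]K_0(u).
\]
Since $\|\Gamma(S+u)^{-1}\Gamma^\dagger\|\le1$, the bracket has norm $O(\lambda)$ uniformly in $u$. As $V_0$ is an isometry, $\|V-V_0\|\lesssim\lambda$.

\emph{Conclusion.} Let $\widetilde A=A^{(t)}-\bigoplus_ia_iI$, which has norm at most $2$. Every block of $K_0(u)$ acts as the identity on copy $t$, and $\tr(A_{i,j(i)}\omega)=a_i$. Hence $\langle V_0^\dagger\widetilde AV_0\rangle=0$, and
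\[
\big|\langle V^\dagger A^{(t)}V\rangle-\E a_{\hat\imath}\big|=|\langle V^\dagger\widetilde AV\rangle|\le4\|V-V_0\|\lesssim\lambda .
\]
Averaging over $t$ and using \eqref{eq:score} gives $\E a_{\hat\imath}\le a_*+O(\lambda)$.
\end{proof}

\end{document}
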